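# Functional estimation in inverse problems with a chosen design: dimension-free rates and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ on the $d$-dimensional torus is seen through a convolution operator of ill-posedness $\gamma>0$, at $n$ points and in Gaussian noise. The target is $\int f^2$, or more generally a smooth integral functional $\int\phi(f)$, and $f$ has Sobolev smoothness $\alpha$. In the usual observation schemes the parametric rate requires $\alpha\ge\gamma+d/4$. We prove that the term $d/4$ disappears when the points may be chosen, and we find the minimax risk over all designs. The parametric rate is attainable if and only if $\alpha>\gamma$, in every dimension, and we then obtain the exact efficiency constant. For $\alpha<\gamma$ the quadratic risk has exact order $(\log n/n)^{2\alpha/(\alpha+\gamma)}$ for sequential designs, and $(\log^2 n/n)^{2\alpha/(\alpha+\gamma)}$ for random designs drawn in advance. No deterministic or i.i.d. design attains these rates. We also construct an operator with singular values of the same order for which no design lowers the threshold $\gamma+d/4$.

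**Mathematics Subject Classifications 2020:** 62G05, 62G20, 62K05, 62L05

**Key Words:** efficiency constant, integral functional, inverse problem, minimax lower bounds, parametric rate, quadratic functional, sequential design.

## 1 Introduction

The data are
$$Y_t=Af(X_t)+\xi_t,\qquad t=1,\dots,n,\tag{1}$$
where the $\xi_t$ are i.i.d. standard Gaussian and $X_t\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The real function $f$ has coefficients $\theta_k$ in the basis $e_k(x)=e^{2\pi \mathrm i k\cdot x}$, and $Ae_k=b(k)e_k$.

Write $\langle u\rangle=(1+|u|^2)^{1/2}$. We assume that $b$ is a known $C^\infty$ function on $\mathbb R^d$, that $b(-u)=\overline{b(u)}$, and that for some $\gamma>0$ and all multi-indices $\beta$,
$$|b(u)|\ge c\langle u\rangle^{-\gamma},\qquad |\partial^\beta b(u)|\le C_\beta\langle u\rangle^{-\gamma-|\beta|}.\tag{2}$$
Examples are $A=(1-\Delta)^{-\gamma/2}$ and, for $d=1$, convolution with a Laplace or gamma density.

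The signal belongs to
$$\Sigma=\Big\{f:\ \|f\|_{H^\alpha}^2:=\sum_k\langle k\rangle^{2\alpha}|\theta_k|^2\le L,\ \ \|f\|_\infty\le M\Big\},\qquad \alpha,L,M>0,$$
and the quantity of interest is
$$F(f)=\int_{\mathbb T^d}\phi(f(x))\,dx,\qquad \phi\in C^\infty(\mathbb R),\quad \phi''(0)\ne0 .$$
The main example is $Q(f)=\int f^2$. Another is $\int(1+f)\log(1+f)$ when $M<1$. Only the values of $\phi$ on $[-M,M]$ matter, so we take $\phi$ compactly supported. The condition on $\phi''(0)$ is used only in the lower bounds.

Butucea and Meziani [10] studied $Q$ in the sequence model that corresponds to evenly spread points, with $d=1$, noise level $\epsilon=n^{-1/2}$ and $\sigma_k=1/|b(k)|$. Their risk is the sum of the information term $4n^{-1}\sum\sigma_k^2|\theta_k|^2$ and a second term of order
$$n^{-8\alpha/(4\alpha+4\gamma+d)}.\tag{3}$$
The first term is finite as soon as $\alpha\ge\gamma$, but it dominates only for $\alpha>\gamma+d/4$. The same extra quarter of a derivative per dimension appears in Bickel and Ritov [5], Donoho and Nussbaum [12], Fan [14] and Birgé and Massart [6]. For indirect observations see Butucea [9] and Kroll [18]. All these works take the observation scheme as given. In many inverse problems, however, the experimenter decides where to measure. We ask whether the term (3) is then still unavoidable.

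When $A$ is the identity, replication removes it. Two observations at the same uniform point give an unbiased estimator of $\int f^2$, as in the pick-freeze method (Janon *et al.* [17]). Blanchet and Glynn [8] treat smooth functions of a mean in a similar spirit. Blanchet *et al.* [7] give minimax rates for moments of a function evaluated directly and without noise. Wang *et al.* [23] estimate functionals of a population of bandit arms, and Maiti *et al.* [19] estimate a Euclidean norm from chosen linear measurements. Castro [11] gives lower bounds for sparse detection by adaptive sensing.

These results do not cover $\gamma>0$, where two difficulties meet. A local estimate of $f$ at resolution $h$ has its noise amplified by $h^{-\gamma}$, so each visited location is expensive. Also, the energy of $f$ at that resolution may sit on a small set of unknown size, which a few visits will miss. To our knowledge the minimax rate over designs was not known for any $\gamma>0$.

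Here we determine this rate, logarithms included, for all $d$ and all $\alpha\neq\gamma$. It does not depend on $d$, and efficient estimation is possible whenever $\alpha>\gamma$. At $\alpha=\gamma$ we show that the parametric rate fails, but we do not identify the exact power of the logarithm. The conjectures of [10] on the constant in (3) concern a fixed scheme and are not addressed.

Section 2 contains the procedure and the theorems. They are proved in Section 3, using three lemmas from the Appendix.

## 2 Estimation procedure and results

Let $U$ be an auxiliary random element, independent of the noise. A design is

- *sequential* if $X_t$ is a measurable function of $(U,Y_1,\dots,Y_{t-1})$;
- *randomized* if all the $X_t$ are functions of $U$ alone;
- *independent* if it is randomized and $X_1,\dots,X_n$ are independent.

The last class contains all deterministic and all i.i.d. designs. We denote by $\mathcal R_n^{\rm seq}\le\mathcal R_n^{\rm ran}\le\mathcal R_n^{\rm ind}$ the infimum of $\sup_{f\in\Sigma}E(\hat F-F(f))^2$ over designs of each class and estimators $\hat F(U,Y)$. Put
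$$s=\alpha+\gamma,\qquad \Lambda_n=\begin{cases}\log n&\text{for sequential designs,}\\ \log^2n&\text{for randomized designs.}\end{cases}$$
Throughout, $n$ is large. Constants $c,C$ may depend on $d,A,\phi,\alpha,L,M$, but not on $n$ or $f$.

**Reduction to second moments.** Let $m=\lceil\alpha\rceil$. Let $P_h$ be the operator with multiplier $\exp(-\sum_i(2\pi hk_i)^{2m})$, and put $f_h=P_hf$. Differentiation and integration by parts give a higher order form of de Bruijn's identity:
$$-h\frac{d}{dh}F(f_h)=2m\sum_{i=1}^d\int (h\partial_i)^m[\phi'(f_h)]\;(h\partial_i)^mf_h .\tag{4}$$

Call $z=(h,i,x)$, with $0<h\le 1$, a *site*, and put $v_l(z)=(h\partial_i)^lf_h(x)$ for $0\le l\le m$. The kernels of $(h\partial_i)^lP_h$ are bounded in $L^1$, so $v(z)$ stays in a fixed compact set. By the chain rule, $(h\partial_i)^m[\phi'(f_h)](x)=G(v(z))$ for a fixed smooth function $G$. Choose smooth compactly supported functions $H_\pm$, with $|H_\pm|\le1$, that equal $c_*(G(v)\pm v_m)$ on that compact set, for some $c_*>0$.

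A random site $Z$ of level $j$ has independent components: $\log h$ is uniform subject to $2^{-j-1}\le h\le2^{-j}$, and $i$ and $x$ are uniform. By (4), with $C_*=md\log 2/(2c_*^2)$,
$$F_j:=F(f_{2^{-j-1}})-F(f_{2^{-j}})=C_*(q_j^+-q_j^-),\qquad q_j^\pm=E\,H_\pm(v(Z))^2 .\tag{5}$$
We shall see that $q_j^\pm\le\bar q_j:=\min(1,C4^{-j\alpha})$.

**Readings.** Let $g=Af$. By Lemma 1, $g$ is bounded and continuous, and $v_l(z)=(\mathcal K*g)(x)$ for a known kernel with $\|\mathcal K\|_1\le C2^{j\gamma}$.

Draw $u$ with density $|\mathcal K|/\|\mathcal K\|_1$, observe $Y$ at $x-u$, and form $\|\mathcal K\|_1\,\mathrm{sign}(\mathcal K(u))\,Y$. Average $\lceil4^{j\gamma}\rceil$ independent copies, and do this for each $l$. We call the resulting vector $V$ a *reading* at $z$. It costs $(m+1)\lceil 4^{j\gamma}\rceil$ observations and satisfies
$$EV=v(z),\qquad Ee^{\lambda(V_l-v_l(z))}\le e^{C\lambda^2}\quad(\lambda\in\mathbb R).\tag{6}$$
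We write $\bar V_T$ for an average of $T$ independent readings at one site.

**Estimation of a second moment.** Let $H$ be $H_+$ or $H_-$. We estimate $q=EH(v(Z))^2\le\bar q\le 1$ with at most $N\le n$ readings. The constants $C_1,C_2,C_3$ below are fixed, in that order, in the proof of Lemma 2.

Put $\ell=\lceil C_1\log n\rceil$ and $\Gamma=\bar qN/\Lambda_n$. If $\Gamma\le C_3$, set $\hat q=0$. Otherwise let $R=\lceil\log\Gamma\rceil$, and let $K$ be the largest integer with $3C_2R2^K\Lambda_n\le N$. For $0\le r\le K$ we define two operations at a site, each using new readings.

*Test $r$* takes $\ell$ batches of $2^r$ readings. It succeeds if the running averages satisfy $|H(\bar V_{u2^r})|>2^{-r/2}$ for all $u=1,\dots,\ell$. Let $\tau$ be the index of the first successful test, with $\tau=\infty$ if there is none.

*The corrected value* is
$$D_r=H(\bar V_{2^r})+\sum_{u=r+1}^K 2^{3(u-r)/2}I_u\Big[H\Big(\frac{V_u'+V_u''}2\Big)-\frac{H(V'_u)+H(V''_u)}2\Big].$$
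Here the $I_u$ are independent Bernoulli variables with means $2^{-3(u-r)/2}$. The vectors $V_u',V_u''$ are independent averages of $2^{u-1}$ readings, taken only when $I_u=1$.

A *trial of order $r$* draws a site, performs tests $0,\dots,r$, computes two conditionally independent copies $D_r,D_r'$, and returns $\mathbf 1\{\tau=r\}D_rD_r'$. We run $R2^{K-r}$ independent trials of each order $r$, average within each order, and let $\tilde q$ be the sum of the $K+1$ averages.

In the randomized version all batches of all tests are taken, so the design does not depend on the responses. In the sequential version a test is abandoned at its first violated inequality, and no test follows a successful one. This does not change $\tilde q$. In both versions $\hat q=\tilde q$, unless more than $N$ readings would be needed. In that case we stop and set $\hat q=0$.

Trading the number of sites against their precision is an idea of Indyk and Woodruff [16] and Andoni *et al.* [2]. The early stopping is in the spirit of Malloy and Nowak [20], and $D_r$ is a truncated form of the correction in [8].

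**The coarse part.** Let $J_0=\lceil\sqrt{\log n}\rceil$, $h_0=2^{-J_0}$ and $B=P_{h_0}A^{-1}$. From $n'=\lfloor n/\log n\rfloor$ i.i.d. uniform points compute
$$\hat g=\sum_{|k|\le n^{1/(2d)}}\Big(\frac1{n'}\sum_tY_t\overline{e_k(X_t)}\Big)e_k,\qquad \hat\psi=B^*\phi'(B\hat g).$$
Then draw $n''$ new points with density $w$. In the randomized version $w=1$. In the sequential version $w=|\hat\psi|/\|\hat\psi\|_1$, or $w=1$ if $\hat\psi=0$. Summing over the new points, put
$$\hat\Phi=F(B\hat g)+\frac1{n''}\sum_t\frac{\hat\psi(X_t)}{w(X_t)}\big(Y_t-\hat g(X_t)\big).$$

The final estimator is
$$\widetilde F=\hat\Phi+C_*\sum_{j=J_0}^{J-1}(\hat q_j^+-\hat q_j^-).\tag{7}$$
Level $j$ receives a budget of $n_j$ observations, shared equally between the two signs:

| case | $J$ | $n_j$ |
|---|---|---|
| $\alpha<\gamma$ | $\lceil \log_2(n/\Lambda_n)/(2s)\rceil$ | $c\,n\,2^{-(J-j)(\gamma-\alpha)}$ |
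| $\alpha=\gamma$ | $\lceil (\log_2n)/(2\gamma)\rceil$ | $n/(2J)$ |
| $\alpha>\gamma$ | $\lceil (\log_2n)/(2\gamma)\rceil$ | $n/(J\log n)$ |

In the first line $c$ is such that $\sum_{j<J} n_j\le n/2$. We take $n''=\lfloor n-n'-\sum n_j\rfloor$.

**Theorem 1.** *Assume (2), and let $\mathcal R_n$ be $\mathcal R_n^{\rm seq}$ or $\mathcal R_n^{\rm ran}$, with the corresponding $\Lambda_n$. For every $d\ge1$,*
$$\mathcal R_n\asymp\Big(\frac{\Lambda_n}{n}\Big)^{\frac{2\alpha}{\alpha+\gamma}}\ \text{ if }\alpha<\gamma,\qquad\qquad \mathcal R_n\asymp\frac1n\ \text{ if }\alpha>\gamma .$$
*If $\alpha=\gamma$, then $c\Lambda_n/n\le\mathcal R_n\le C\Lambda_n(\log n)^3/n$. The estimator (7) attains the upper bounds.*

Thus the whole polynomial gain over (3) is available before any response is seen. Feedback saves exactly one logarithm in the sample size.

In the regular case we also have the constant. Put $\psi_f=(A^*)^{-1}\phi'(f)$.

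**Theorem 2.** *Assume (2) and $\alpha>\gamma$. Let $p=1$ in the sequential version and $p=2$ in the randomized version. Then*
$$\limsup_{n\to\infty}\ \sup_{f\in\Sigma}\Big\{nE(\widetilde F-F(f))^2-\|\psi_f\|_p^2\Big\}\le0 .$$
*Conversely, let $\|f^0\|_{H^\alpha}^2<L$ and $\|f^0\|_\infty<M$. For any sequential designs, any estimators and any $\delta>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\Sigma,\ \|f-f^0\|_{H^\alpha}\le\delta}nE(\hat F-F(f))^2\ge\|\psi_{f^0}\|_1^2 .$$
*The right side may be replaced by $\|\psi_{f^0}\|_2^2$ for randomized designs such that $n^{-1}\sum_t\mathrm{Law}(X_t)$ converges weakly to the uniform law.*

For $F=Q$ we have $\|\psi_f\|_2^2=4\sum\sigma_k^2|\theta_k|^2$, the efficiency constant of [10]. It is therefore attained for all $\alpha>\gamma$ by modifying a vanishing fraction of an i.i.d. uniform design. Sequential sampling reduces it to $4\|(A^*)^{-1}f\|_1^2$, the analogue of Elfving's optimal variance [13].

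The next theorem shows that neither the dependence between design points nor the regularity of $b$ can be dropped.

**Theorem 3.** *(i) Assume (2) and put $d_*=\min(d,4s)$. Then $\mathcal R_n^{\rm ind}\ge c\,n^{-8\alpha/(4s+d_*)}$.*

*(ii) For all $d$ and $\gamma>0$ there is an even multiplier $b(k)\asymp\langle k\rangle^{-\gamma}$ on $\mathbb Z^d$ such that, for every $\alpha>0$, every sequential design and every estimator,*
$$\sup_f E(\hat F-F(f))^2\ge c\,(n^2\log n)^{-4\alpha/(4s+d)} .$$
*The supremum is over the trigonometric polynomials in $\Sigma$.*

Both bounds are polynomially larger than $1/n$ exactly when $\alpha<\gamma+d/4$. Part (i) is the classical hypercube argument, included for comparison. By part (ii), once the design is optimized, the order of the singular values no longer determines the rate. Its construction is inspired by the Forrelation problem of Aaronson and Ambainis [1], and its proof by the Gaussian interpolation of Bansal and Sinha [4].

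The method also applies to tomography, where we prove upper bounds only.

**Corollary 1.** *Let $A$ be the Radon transform on $\mathbb R^d$, $d\ge2$, observed as in (1) at points of $S^{d-1}\times[-1,1]$, and put $\gamma=(d-1)/2$. Consider Borel functions supported in the unit ball with $\|f\|^2_{H^\alpha(\mathbb R^d)}\le L$ and $|f|\le M$. Then $\int f^2$ can be estimated with maximal quadratic risk $O((\Lambda_n/n)^{2\alpha/s})$ if $\alpha<\gamma$, and $O(\Lambda_n(\log n)^3/n)$ if $\alpha\ge\gamma$.*

In planar tomography, half a derivative thus gives the parametric rate up to logarithms.

## 3 Proofs

We use Moser's inequality: for $\beta>0$,
$$\|\phi'(u)\|_{H^\beta}\le C(1+\|u\|_{H^\beta}),\tag{8}$$
where $C$ depends on $u$ only through a bound for $\|u\|_\infty$. See [3, Theorem 2.87]; the periodic case follows by a smooth cut-off.

**Proof of the upper bounds in Theorems 1 and 2.** For $h\le1$ we have $\|f_h\|_\infty\le C$ and $\|f_h\|_{H^m}\le Ch^{\alpha-m}$. By (8), both factors in the integral (4) have $L^2$ norm at most $Ch^\alpha$. This proves $q_j^\pm\le\bar q_j$. Since $F(f_h)\to F(f)$ as $h\to0$,
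$$F(f)=F(f_{h_0})+\sum_{j\ge J_0}F_j,\qquad \sum_{j\ge J}|F_j|\le C4^{-J\alpha}.$$

Lemma 2, with $N\asymp n_j4^{-j\gamma}$, gives
$$E(\hat q_j^\pm-q_j^\pm)^2\le C4^{j(\gamma-\alpha)}\Lambda_n/n_j .\tag{9}$$
By Minkowski's inequality, the root mean square error of $\widetilde F-\hat\Phi$ as an estimator of $F(f)-F(f_{h_0})$ is at most
$$C\sum_{j=J_0}^{J-1}2^{j(\gamma-\alpha)}\sqrt{\Lambda_n/n_j}+C4^{-J\alpha}.\tag{10}$$

- If $\alpha<\gamma$, the sum is geometric and of order $2^{J(\gamma-\alpha)}\sqrt{\Lambda_n/n}$. So (10) is $O((\Lambda_n/n)^{\alpha/s})$.
- If $\alpha=\gamma$, then (10) is $O(J^{3/2}\sqrt{\Lambda_n/n})$.
- If $\alpha>\gamma$, then (10) is $O(2^{-J_0(\alpha-\gamma)}n^{-1/2}\log^2n+n^{-1})=o(n^{-1/2})$.

We turn to $\hat\Phi$. All the following estimates are uniform over $\Sigma$.

By Lemma 1 the kernel of $B$ has $L^1$ norm $O(h_0^{-\gamma})=n^{o(1)}$. Put $\psi^0=B^*\phi'(Bg)$. As $\phi'$ is bounded and Lipschitz,
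$$\|\hat\psi\|_\infty+\|\psi^0\|_\infty\le n^{o(1)},\qquad \|\hat\psi-\psi^0\|_2\le n^{o(1)}\|\hat g-g\|_2 .$$

Each empirical coefficient is unbiased and has fourth central moment $O(n'^{-2})$. Since $\|g\|_{H^s}\le C$, it follows that
$$E\|\hat g-g\|_2^2\le C(n^{1/2}/n'+n^{-s/d})\le n^{-c}.$$
If $B_k$ denotes the multiplier of $B$, Minkowski's inequality also gives
$$\big(E\|B(\hat g-g)\|_2^4\big)^{1/2}\le\frac C{n'}\sum_k|B_k|^2+C\sup_{|k|>n^{1/(2d)}}|B_k|^2\le n^{-1+o(1)} .$$

Given $\hat g$, the mean of $\hat\Phi$ is $F(B\hat g)+\int\phi'(B\hat g)B(g-\hat g)$. By Taylor's formula it differs from $F(Bg)=F(f_{h_0})$ by at most $C\|B(\hat g-g)\|_2^2$. The conditional variance is at most
$$\frac1{n''}\int\frac{\hat\psi^2}{w}\big(1+(g-\hat g)^2\big)\le\frac{\|\hat\psi\|_p^2+\|\hat\psi\|_\infty^2\|g-\hat g\|_2^2}{n''} .$$
Therefore
$$n''E(\hat\Phi-F(f_{h_0}))^2\le\|\psi^0\|_p^2+o(1).\tag{11}$$

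We always have $n''\ge n/3$. For $\alpha<\gamma$, (11) gives a risk $n^{-1+o(1)}$, which is negligible. For $\alpha\ge\gamma$, the function $\psi^0=(A^*)^{-1}P_{h_0}\phi'(f_{h_0})$ is bounded in $L^2$ by (8). This proves the upper bounds in Theorem 1.

Finally let $\alpha>\gamma$. The difference $P_{h_0}\phi'(f_{h_0})-\phi'(f)$ is bounded in $H^\alpha$ and is $O(h_0^\alpha)$ in $L^2$. By interpolation it tends to zero in $H^\gamma$, so $\|\psi^0-\psi_f\|_2\to0$. Since $n''/n\to1$, (10) and (11) give the first claim of Theorem 2. ∎

**Proof of the lower bound in Theorem 2.** Let $u\ne0$ be a real trigonometric polynomial, and put $f^\lambda=f^0+\lambda A^{-1}u$. For $|\lambda|\le\eta$ with $\eta$ small, $f^\lambda$ lies in the set over which the supremum is taken. The Fisher information for $\lambda$ is
$$E_\lambda\sum_tu(X_t)^2\le n\|u\|_\infty^2 .$$
Take a prior on $[-\eta,\eta]$ with information $C/\eta^2$. The van Trees inequality [15] bounds the Bayes risk below by
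$$\frac{\big(E\,\partial_\lambda F(f^\lambda)\big)^2}{n\|u\|_\infty^2+C/\eta^2}.$$
Multiply by $n$, and let $n\to\infty$ and then $\eta\to0$. We obtain $(\int\psi_{f^0}u)^2/\|u\|_\infty^2$, whose supremum over $u$ is $\|\psi_{f^0}\|_1^2$.

For the randomized designs in the statement, the information is $n\|u\|_2^2(1+o(1))$, and the supremum becomes $\|\psi_{f^0}\|_2^2$. ∎

**Proof of the lower bounds in Theorem 1.** For $\alpha>\gamma$, apply Theorem 2 at a small constant $f^0$ with $\phi'(f^0)\ne0$. It remains to prove $\mathcal R_n\ge c(\Lambda_n/n)^{2\alpha/s}$.

We use the reduction to two fuzzy hypotheses [22, Section 2.7.4]. Suppose two priors give probability $1-o(1)$ to two subsets of $\Sigma$ on which the values of $F$ are at least $\delta$ apart. If the two laws of the data are within total variation $1/4$, the maximal risk is at least $c\delta^2$. By Pinsker's inequality, a Kullback divergence at most $1/8$ suffices. We also use that
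$$F(f)-F(0)=\tfrac12\phi''(0)\|f\|_2^2\,\big(1+O(\|f\|_\infty)\big)\qquad\text{when }\textstyle\int f=0.\tag{12}$$

*The priors.* Fix $0<\kappa<\min(1/4,\ d/(4s),\ \alpha/(2s))$. With small constants $c_0,c_1$, put
$$\rho^2=c_0\Lambda_n/n,\qquad W=\lfloor c_1\rho^{-1/s}\rfloor .$$
Let $\mathcal J$ be the set of integers $r$ for which $p_r:=4^r\rho^2$ lies in $[n^{-2\kappa},n^{-\kappa}]$. Then $|\mathcal J|\sim\kappa\log_4n$.

For $r\in\mathcal J$ take the function $f$ of Lemma 3, with $a=2^{-r}$ and i.i.d. Bernoulli$(p_r)$ coefficients $\zeta_\nu$. We have
$$p_ra^2=\rho^2,\qquad a\le\rho n^\kappa\le n^{-1/4},\qquad aW^\gamma\to0,\qquad p_rW^d\to\infty .$$
Hence the proportion of non-zero coefficients is between $p_r/2$ and $2p_r$ with probability $1-o(1)$, uniformly in $r$. On this event, for $c_1$ small, Lemma 3 and (12) give
$$f\in\Sigma,\qquad |F(f)-F(0)|\ge cW^{2\gamma}\rho^2\asymp\rho^{2\alpha/s}.$$

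Let $P_0$ be the law of $(U,Y)$ when $f=0$, and let $\mathrm{KL}_r$ be the divergence $\mathrm{KL}(P_0\|P^{(r)})$, where $P^{(r)}$ is the law under the $r$-th prior. It suffices to show that for every design some $r\in\mathcal J$ has $\mathrm{KL}_r\le1/8$.

With the bumps $\omega_\nu$ of Lemma 3, define
$$S_\nu(t)=\sum_{u\le t}\omega_\nu(X_u)Y_u,\qquad N_\nu(t)=\sum_{u\le t}\omega_\nu(X_u)^2,\qquad \mathcal L_\nu(t)=e^{aS_\nu(t)-a^2N_\nu(t)/2}.$$
We omit the argument when $t=n$. Under $P_0$, both $S_\nu$ and $\mathcal L_\nu$ are martingales and $E_0S_\nu^2=E_0N_\nu$. Also $\sum_\nu N_\nu\le n$.

The bumps have disjoint supports, so the likelihood ratio is $\prod_\nu(1+p_r(\mathcal L_\nu-1))$. We have $E_0\mathcal L_\nu=1$, and $x-\log(1+x)\le\min(x^2,|x|)$ for $x\ge-1/2$. Thus
$$\mathrm{KL}_r\le\sum_\nu E_0\min\big\{p_r^2(\mathcal L_\nu-1)^2,\ p_r(\mathcal L_\nu+1)\big\}.\tag{13}$$

*Randomized designs.* Condition on $U$. If $a^2N_\nu\le\frac\kappa2\log n$, the corresponding term of (13) is at most
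$$p_r^2(e^{a^2N_\nu}-1)\le p_r^2a^2N_\nu n^{\kappa/2}\le \rho^2N_\nu n^{-\kappa/2}.$$
These terms add up to $o(1)$. Every other term is at most $2p_r$. Summing a geometric series,
$$\sum_{r\in\mathcal J}\mathrm{KL}_r\le o(\log n)+2\rho^2E\sum_\nu\sum_r4^r\mathbf 1\Big\{4^r<\frac{2N_\nu}{\kappa\log n}\Big\}\le o(\log n)+\frac{C\rho^2n}{\log n}.\tag{14}$$

*Sequential designs.* Let $S_\nu^*=\max_{0\le t\le n}S_\nu(t)$ and $\mathcal E_\nu=\{S_\nu^*\ge1/a\}$. Outside $\mathcal E_\nu$ we have $\log\mathcal L_\nu\le1$, so
$$(\mathcal L_\nu-1)^2\le4\min(1,\log^2\mathcal L_\nu)\le8a^2S_\nu^2+4a^2N_\nu .$$
The complements of the $\mathcal E_\nu$ therefore contribute at most $12p_r^2a^2n=o(1)$ to (13).

On $\mathcal E_\nu$, let $t_\nu$ be the first time at which $S_\nu\ge1/a$. By optional stopping,
$$E_0[\mathcal L_\nu;\mathcal E_\nu]=E_0[\mathcal L_\nu(t_\nu);\mathcal E_\nu],\qquad\text{and}\qquad \mathcal L_\nu(t_\nu)\le e^{1+a|Y_{t_\nu}|}.$$
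Each time $t$ equals $t_\nu$ for at most one $\nu$. Hence
$$\sum_\nu E_0[\mathcal L_\nu;\mathcal E_\nu]\le e^2\sum_\nu P_0(\mathcal E_\nu)+nE\big[e^{1+|\xi_1|};|\xi_1|>n^{1/4}\big].$$
The last term tends to zero. So, uniformly in $r$,
$$\mathrm{KL}_r\le o(1)+(1+e^2)\rho^2\,4^r\sum_\nu P_0(S_\nu^*\ge2^r).$$
The variables $S_\nu^*$ do not depend on $r$, and $\sum_r4^r\mathbf 1\{S_\nu^*\ge2^r\}\le\frac43(S_\nu^*)^2$. Doob's inequality gives $E_0(S^*_\nu)^2\le4E_0N_\nu$. Therefore
$$\sum_{r\in\mathcal J}\mathrm{KL}_r\le o(\log n)+C\rho^2n.\tag{15}$$

With the respective values of $\Lambda_n$, both (14) and (15) are at most $(Cc_0+o(1))\log n$, where $C$ does not depend on $c_0$. Divide by $|\mathcal J|$ and take $c_0$ small. ∎

**Proof of Theorem 3.** (i) Put $W=\lceil n^{2/(4s+d_*)}\rceil$ and $a=c_1W^{-s}$. Let $\lambda_\nu$ be the expected number of design points in the cube $(\nu+[0,1)^d)/W$. At least half of the cubes have $\lambda_\nu\le2n/W^d$. In Lemma 3 take independent symmetric signs $\zeta_\nu$ on these cubes, and $\zeta_\nu=0$ elsewhere. For small $c_1$ we have $f\in\Sigma$ and $|F(f)-F(0)|\ge cW^{-2\alpha}$.

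Given $U$, the likelihood ratio has second moment $\prod\cosh(a^2N_\nu)$ under $P_0$, the product being over the chosen cubes. Independence of the design points gives $EN_\nu^2\le\lambda_\nu+\lambda_\nu^2$. The divergence of the mixture with respect to $P_0$ is thus at most
$$E\sum\log\cosh(a^2N_\nu)\le\tfrac12a^4\big(n+2n^2/W^d\big)\le\tfrac32c_1^4 .$$
This proves (i).

(ii) The Rudin–Shapiro signs $\varepsilon(0),\varepsilon(1),\dots$ satisfy $\sup_x|\sum_{u<N}\varepsilon(u)e^{2\pi\mathrm i ux}|\le C\sqrt N$ for all $N$; see [21]. Put $\varepsilon_k=\prod_i\varepsilon(|k_i|)$. Let $\bar k$ be the largest power of two not exceeding $\max(1,|k|_\infty)$, and define
$$b(k)=\bar k^{-\gamma}(2+\varepsilon_k)^{-1/2}.$$

Take a power of two $W\asymp(n^2\log n)^{1/(4s+d)}$. Put $a=c_1W^{-s}$ and $\mathcal I=\{k:W\le|k_i|<2W\text{ for all }i\}$. For $\lambda\in[0,1]$, let $g=Af$ be the real centered stationary Gaussian trigonometric polynomial with covariance
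$$\frac{a^2}{|\mathcal I|}\sum_{k\in\mathcal I}(1+\lambda\varepsilon_k)e_k(x).$$
The derivative $\Xi(x)$ of this covariance in $\lambda$ factorizes over the coordinates. Hence $\|\Xi\|_\infty\le\delta:=Ca^2W^{-d/2}$.

We need a maximal inequality. Let $T$ be a real random trigonometric polynomial of degree at most $2W$ in each variable, whose values are sub-Gaussian with variance factor $\varsigma^2$. Then
$$E\|T\|_\infty^2\le C\varsigma^2\log W.\tag{16}$$
Indeed, by Bernstein's inequality for polynomials, $\|T\|_\infty$ is at most twice the maximum of $|T|$ over a grid of $CW^d$ points.

By (16), $\|f\|_\infty=O_P(W^{-\alpha}\sqrt{\log W})$. Moreover $\int f=0$ and
$$E\|f\|_2^2=\frac{a^2W^{2\gamma}}{|\mathcal I|}\sum_{k\in\mathcal I}(2+\varepsilon_k)(1+\lambda\varepsilon_k)=c_1^2W^{-2\alpha}(2+\lambda+o(1)),$$
while $\mathrm{Var}\,\|f\|_2^2=O(W^{-4\alpha-d})$. For small $c_1$, the priors $\lambda=0$ and $\lambda=1$ therefore concentrate on $\Sigma$. By (12) they separate $F$ by $cW^{-2\alpha}$.

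It remains to compare the laws of the data. Fix $U$ and a response vector $y$; this fixes the design points $x_1,\dots,x_n$. The density of $Y$ at $y$ is $E_\lambda\prod_t\mathfrak n(y_t-g(x_t))$, where $\mathfrak n$ is the standard normal density. The Gaussian interpolation formula, applied to the vector $(g(x_t))_t$, shows that its derivative in $\lambda$ is
$$\frac12E_\lambda\Big[\sum_{t,u}\Xi(x_t-x_u)\big\{(y_t-g(x_t))(y_u-g(x_u))-\mathbf 1_{t=u}\big\}\prod_t\mathfrak n(y_t-g(x_t))\Big].$$
Integrate the absolute value in $y$, $U$ and $\lambda$. The total variation distance is then at most $\sup_\lambda E_\lambda|\mathcal M|$, where
$$\mathcal M=\sum_{t=1}^n\big\{\Xi(0)(\xi_t^2-1)+2\xi_tT_{t-1}(X_t)\big\},\qquad T_t(x)=\sum_{u\le t}\Xi(x-X_u)\xi_u .$$

The points $X_t$ are predictable for the filtration generated by $g$, $U$ and the noise. So for fixed $x$, the variable $T_t(x)$ is sub-Gaussian with variance factor $n\delta^2$. The terms of $\mathcal M$ are martingale differences, and (16) gives
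$$E_\lambda\mathcal M^2\le Cn^2\delta^2\log W\le Cc_1^4 .$$
Taking $c_1$ small completes the proof. ∎

**Proof of Corollary 1.** Take smooth even compactly supported functions with $\sum_{j\ge0}\chi_j^2=1$ on $\mathbb R$, where $\chi_j=\chi(2^{-j}\cdot)$ for $j\ge1$ and $\chi$ vanishes near zero. Let $\mathcal K_j$ have Fourier transform $|\cdot|^\gamma\chi_j$. By the Fourier slice theorem, $\int f^2=\sum_jQ_j$, where
$$Q_j=\frac12\int_{S^{d-1}}\int_{\mathbb R}\big(\mathcal K_j*Af(\vartheta,\cdot)\big)^2(u)\,du\,d\vartheta\le C4^{-j\alpha}.$$

The function $Af$ is bounded and vanishes for $|u|>1$. Moreover
$$\sup_u\ \langle u\rangle\int_{-1}^1|\mathcal K_j(u-t)|\,dt\le C2^{j\gamma}.$$
For $j\ge1$ this follows by scaling. For $j=0$ the Fourier transform of $\mathcal K_0$ is integrable and of bounded variation, so $|\mathcal K_0(u)|\le C/\langle u\rangle$.

Take sites $Z=(\vartheta,u)$, with $\vartheta$ uniform and $u$ standard Cauchy. Put
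$$v(Z)=c2^{-j\gamma}\langle u\rangle\,(\mathcal K_j*Af(\vartheta,\cdot))(u)\in[-1,1].$$
One observation, at $(\vartheta,t)$ with $t$ drawn proportionally to $|\mathcal K_j(u-t)|$ on $[-1,1]$, gives a reading that satisfies (6). If $H(v)=v/2$ on $[-1,1]$, then $Q_j$ is a known constant times $4^{j\gamma}EH(v(Z))^2$.

Lemma 2 with $\bar q=\min(1,C4^{-js})$ now estimates $Q_j$ with the bound (9). Sum over $0\le j<J$ as in (10), using the allocation of the case $\alpha=\gamma$ whenever $\alpha\ge\gamma$. ∎

## 4 Appendix

**Lemma 1.** *Assume (2).*

*(a) $A$ is convolution with an integrable function.*

*(b) For $0<h\le1$ and $0\le l\le m$, the kernel of $(h\partial_i)^lP_hA^{-1}$ has $L^1$ norm at most $Ch^{-\gamma}$.*

*(c) For an integer $N>\gamma/2$, any $W\ge1$ and any smooth $g$,*
$$\|A^{-1}g\|_\infty\le CW^\gamma\big(\|g\|_\infty+W^{-2N}\|(1-\Delta)^Ng\|_\infty\big).$$

**Proof.** Let $(\chi_r)_{r\ge0}$ be a smooth dyadic partition of unity on $\mathbb R^d$. Suppose that a multiplier $S$ satisfies $|\partial^\beta S|\le S_r2^{-r|\beta|}$ on the support of $\chi_r$, for $|\beta|\le2d$. After rescaling by $2^r$, integration by parts bounds the inverse Fourier transform of $S\chi_r$ by $CS_r\langle x\rangle^{-2d}$. Its $L^1$ norm is thus at most $CS_r$, and periodization does not increase this norm.

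For (a), take $S=b$ and $S_r=C2^{-r\gamma}$, which is summable.

By (2), $|\partial^\beta(1/b)|\le C_\beta\langle u\rangle^{\gamma-|\beta|}$. In (b) the multiplier is $\Omega(hu)/b(u)$ for a Schwartz function $\Omega$. So we may take $S_r=C2^{r\gamma}(1+2^rh)^{-\gamma-1}$, whose sum is $O(h^{-\gamma})$.

For (c), use $S=1/b$ and $S_r=C2^{r\gamma}$ when $2^r\le W$. When $2^r>W$, apply the multiplier of $A^{-1}(1-\Delta)^{-N}$ to $(1-\Delta)^Ng$, with $S_r=C2^{r(\gamma-2N)}$. ∎

**Lemma 2.** *Let the sites have any distribution and let the readings satisfy (6). Let $|H|\le1$, with bounded first and second derivatives. If $q\le\bar q\le1$ and $0<N\le n$, the estimator $\hat q$ of Section 2 satisfies*
$$E(\hat q-q)^2\le C\,\bar q\,\Lambda_n/N .$$

**Proof.** If $\Gamma\le C_3$, the risk is $q^2\le C_3\bar q\Lambda_n/N$. Suppose that $\Gamma>C_3$. Given $C_2\ge1$, we choose $C_3\geq 3$ so large that this implies $\Gamma\ge3C_2R$. Since $N/\Lambda_n\ge\Gamma$, we then have
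$$0\le K\le\log_2n,\qquad R2^K\asymp N/\Lambda_n,\qquad \bar q\ge1/n.$$

*The tests.* Fix a site $z$, and write $P_z,E_z$ for the conditional law and expectation. Put $\mu=H(v(z))$ and $y_r=2^r\mu^2$. By (6) and the Lipschitz property of $H$,
$$P_z(|H(\bar V_T)-\mu|\ge x)\le Ce^{-cTx^2}.$$

If $y_r\le1/4$, the $u$-th inequality of test $r$ holds with probability at most $Ce^{-cu}$. The test then succeeds with probability at most $1/n$, for $C_1$ large. In the sequential version its expected cost is at most $C2^r$ readings.

If $y_r\ge4$, a violated inequality requires a deviation of at least $|\mu|/2$. The test then fails with probability at most $\sum_{u\ge1}Ce^{-cuy_r}\le Ce^{-cy_r}$.

After adjusting constants we obtain, for all $0\le r\le K$,
$$P_z(\tau\ge r)\le Ce^{-cy_r},\qquad\text{and}\qquad P_z(\tau=r)\le1/n\ \text{ if }y_r\le1/4.\tag{17}$$

*The corrected values.* The bracket of index $u$ in $D_r$ has mean $E_zH(\bar V_{2^u})-E_zH(\bar V_{2^{u-1}})$. So $E_zD_r=E_zH(\bar V_{2^K})=:\mu_K$ for every $r$, and $|\mu_K-\mu|\le C2^{-K}$ by Taylor's formula.

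The bracket is at most $C|V_u'-V_u''|^2$ in absolute value, so its $L^2$ norm is $O(2^{-u})$. The $u$-th term of $D_r$ thus has $L^2$ norm $O(2^{3(u-r)/4}2^{-u})$, and
$$E_zD_r^2\le C(\mu^2+2^{-r}).\tag{18}$$
Computing $D_r$ takes at most $2^{K+1}$ readings. On average it takes at most $2^r+\sum_{u>r}2^u2^{-3(u-r)/2}\le C2^r$.

*Bias.* We have $E\tilde q=E[\mu_K^2P_Z(\tau\le K)]$. By (17),
$$|E\tilde q-q|\le C2^{-K}+CE[\mu^2e^{-c2^K\mu^2}]\le C2^{-K}.$$
Since $R^2\le C\Gamma$, the squared bias is at most $CR^2(\Lambda_n/N)^2\le C\bar q\Lambda_n/N$.

*Variance.* By independence and (18),
$$\mathrm{Var}\,\tilde q\le\frac{C}{R2^K}\,E\sum_{r=0}^K2^rP_Z(\tau=r)(\mu^2+2^{-r})^2 .$$
By (17), the terms with $y_r\le1/4$ add up to at most $C/n$. The others add up to at most $C\mu^2\sum_ry_re^{-cy_r}\le C\mu^2$, because $(y_r)$ is geometric. Hence
$$\mathrm{Var}\,\tilde q\le C(q+1/n)\Lambda_n/N\le C\bar q\Lambda_n/N .$$

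*Cost.* Let $S$ be the number of readings needed to complete all trials. In the randomized version a trial of order $r$ costs at most $C\ell2^r$ on average. So
$$ES\le CR2^K(K+1)\ell\le CR2^K\log^2 n .$$

In the sequential version test $u$ is run only if $\tau\ge u$. A trial of order $r$ therefore costs on average at most
$$C2^r+C\ell\,E\sum_{u\le r}2^u\mathbf 1\{y_u>1/4\}e^{-cy_u}.$$
Multiply by $R2^{K-r}$, and sum over $r\ge u$ first. Since $\sum_u\mathbf 1\{y_u>1/4\}e^{-cy_u}\le C$, we find
$$ES\le CR2^K(K+1+\ell)\le CR2^K\log n .$$

In both versions a single trial costs at most $C\ell2^K$. Put $S_0=C_22^K\Lambda_n$. For $C_2$ large, $S$ is a sum of independent variables in $[0,S_0]$ and $ES\le RS_0$. Then $Ee^{S/S_0}\le e^{(e-1)R}$, so
$$P(S>N)\le P(S>3RS_0)\le e^{-R}\le1/\Gamma .$$
Finally,
$$E(\hat q-q)^2\le E(\tilde q-q)^2+q^2/\Gamma\le C\bar q\Lambda_n/N. \qquad ∎$$

**Lemma 3.** *Assume (2). Let $\omega=\partial_1\tilde\omega$, where $\tilde\omega\in C_c^\infty((0,1)^d)$ and $0<\|\omega\|_\infty\le1$. For an integer $W\ge 1$ and $\nu\in\{0,\dots,W-1\}^d$, put $\omega_\nu(x)=\omega(Wx-\nu)$. For $a>0$ and $\zeta_\nu\in\{-1,0,1\}$, let*
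$$g=a\sum_\nu\zeta_\nu\omega_\nu,\qquad f=A^{-1}g,\qquad \bar p=W^{-d}\sum_\nu\zeta_\nu^2 .$$
*Then $\int f=0$ and*
$$\|f\|_2^2\asymp W^{2\gamma}a^2\bar p,\qquad \|f\|_{H^\alpha}^2\le CW^{2s}a^2\bar p,\qquad \|f\|_\infty\le CaW^\gamma .$$

**Proof.** Since $\int g=0$, we have $\int f=0$. The supports are disjoint, so $\|g\|_2^2=a^2\bar p\|\omega\|_2^2$ and $\|g\|_{H^\beta}\le CW^\beta\|g\|_2$ for integers $\beta\ge0$. By interpolation the last bound holds for all $\beta\ge0$.

As $\omega$ is a derivative, we also have $\|g\|_{H^{-1}}\le CW^{-1}\|g\|_2$. The inequality
$$\|g\|_2^{1+\gamma}\le\|g\|_{H^{-1}}^{\gamma}\|g\|_{H^\gamma}$$
then yields $\|g\|_{H^\gamma}\ge cW^\gamma\|g\|_2$. The first two estimates follow from $\|f\|_{H^\beta}\asymp\|g\|_{H^{\beta+\gamma}}$. The third is Lemma 1(c). ∎
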